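# Structural sign herdability of linear time-invariant systems: counterexamples to a graph criterion and corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed digraph is structurally sign (SS) herdable if, for some choice of edge magnitudes, the associated linear system can be driven into the positive orthant. The main theorem of Pradeep and Tripathy (arXiv:2511.07054) asserts that this holds exactly when a sign-matched layerwise unisigned graph, an $\mathcal{LUG}^{\mathcal H}$, spans the nodes. We show that both implications are false, so the theorem admits no proof at its stated strength. The counterexamples are acyclic, with one leader and at most seven nodes. We then give short proofs of two corrected statements for single-leader networks. First, the original equivalence holds if no node occurs in two different layers. Second, on arbitrary digraphs, a sign condition on minimum-cost walks characterizes a robust form of SS herdability, which is strictly stronger than the original notion. We also prove that deciding SS herdability is $\exists\mathbb R$-complete, even for acyclic digraphs with one leader. Hence no polynomially checkable certificate characterizes it unless $\mathrm{NP}=\exists\mathbb R$.

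## 1 Introduction

Controllability asks that every state of a network be reachable. Herdability asks only that all the nodes can be made positive at the same time. When the signs of the interactions are fixed and their strengths are free, one would like to decide herdability from the signed digraph alone.

Ruf, Egerstedt and Shamma [2,3] related herdability to positive vectors in the range of the controllability matrix. They studied it through the signs of walks, in particular on directed out-trees. De Pasquale and Valcher [4] treated clustering balanced graphs and trees with one leader. Pradeep and Tripathy [1] introduced SS herdability and stated a necessary and sufficient condition for it on arbitrary digraphs [1, Theorem 2]. We call this statement the *LUG criterion*. Their later paper [5] gives a sufficient condition for temporal networks.

Our aim was a simpler proof of the LUG criterion. That aim cannot be met in full, because the criterion is false. We know of no earlier counterexample. Our contributions are the following; all concern one leader unless stated otherwise.

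- *Failure of the criterion.* A spanning $\mathcal{LUG}^{\mathcal H}$ is neither sufficient nor necessary, even on acyclic digraphs whose nodes each occur in at most two layers (Theorem 1).
- *A limit on repairs.* With at most three layers per node, deciding SS herdability is $\exists\mathbb R$-complete (Theorem 2). The proof is a reduction from sign rank, whose hardness is known [8–12].
- *A class on which the criterion holds.* With at most one layer per node, the criterion is true and has a proof of a few lines (Theorem 3). This extends the out-tree case considered in [3].
- *A corrected criterion for arbitrary digraphs.* Matching signs along minimum-cost walks characterizes robust SS herdability (Theorem 4). This result extends to several inputs.

The idea of making selected walks outweigh the others appears in [1, Lemma 5] and in [5]. For general polynomial inequalities it is the subtropical method of [6], a relative of Viro's patchworking. Hong and Sturm [7] prove a converse for that method which is close in spirit to the necessity part of Theorem 4. None of our proofs uses a result of [1].

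Section 2 fixes the notation, and Section 3 gives the counterexamples. Section 4 treats SS herdability on arbitrary digraphs. Section 5 states the two corrected equivalences. Section 6 considers several leaders, and Section 7 concludes. Two proofs are placed in the appendices.

## 2 Notation and Background

### 2.1 Notation and graph theory

We write $x\gg0$ if every entry of $x$ is positive, and $e_i$ for the $i$th unit vector. Let $\mathcal G$ be a digraph on the nodes $1,\dots,n$, with a sign on each edge. Node $1$ is the leader. A *realization* is a real matrix $A$ in which $a_{ij}$ has the sign of the edge $j\to i$, and is zero if that edge is absent.

Throughout, a *walk* starts at the leader and has at most $n-1$ edges. Its length is $|W|$. Its weight $a(W)$ is the product of its edge weights, and its sign is the sign of $a(W)$. The walk of length zero has weight $1$. In examples, $134$ denotes the walk $1\to3\to4$.

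### 2.2 Herdability

We consider

$$\dot x=Ax+Bu,\qquad B=e_1,\qquad \mathcal C(A)=[\,B\ \ AB\ \cdots\ A^{n-1}B\,].$$

Any other nonzero input gain only rescales $\mathcal C(A)$. The system is *herdable* if every initial state can be driven in finite time to a state $x\gg0$.

**Proposition 1** ([2,3]). *The system is herdable if and only if $\mathcal C(A)\delta\gg0$ for some $\delta=(\delta_0,\dots,\delta_{n-1})^\top$.*

*Proof.* The states reachable from $x(0)$ at a time $T>0$ form the set $e^{AT}x(0)+\operatorname{Im}\mathcal C(A)$. For necessity, take $x(0)=0$. For sufficiency, add a large multiple of $\mathcal C(A)\delta$. $\square$

The digraph $\mathcal G$ is *SS herdable* if some realization is herdable. By continuity, allowing some edge weights to vanish would not change this notion.

From now on $x$ denotes $\mathcal C(A)\delta$. Expanding the powers of $A$ gives

$$x_i=\sum_{W\text{ ending at }i}\delta_{|W|}\,a(W).\tag{1}$$

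We call $\delta_{|W|}a(W)$ the *term* of $W$.

### 2.3 Signed layered graph and sign matching

The *signed layered graph* $\mathcal G_s$ of [1] is the tree of walks. A walk of length $k$ ending at $i$ is an *occurrence* of $i$ in layer $L_{k+1}$. The incoming edge of that occurrence is the last edge of the walk. A node has a *signed dilation* if it has outgoing edges of both signs.

An $\mathcal{LUG}^{\mathcal H}$ [1, Definitions 3–5] is described by its sign-matched occurrences. In the language of walks, the definition reads as follows.

**Definition 1.** A *spanning $\mathcal{LUG}^{\mathcal H}$* is a set $M$ of walks that contains a walk to every node and satisfies these conditions.

- **(M1)** Walks in $M$ of equal positive length have last edges of equal sign.
- **(M2)** Walks in $M$ of equal length have equal sign.
- **(M3)** Among the last edges of walks in $M$, those leaving a common node have equal sign.

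These are the three conditions of [1, Definition 4], in order. Condition (M1) is also the layerwise unisigned property of [1, Definition 3]. As in [1], a node may be matched repeatedly, and the selected subgraph of $\mathcal G_s$ may be disconnected.

## 3 Motivation and Problem Statement

The LUG criterion asserts that $\mathcal G$ is SS herdable if and only if it has a spanning $\mathcal{LUG}^{\mathcal H}$.

**Example 1 (the condition is not sufficient).** Let $\mathcal G_1$ have seven nodes and the edges

$$\text{positive: }\ 1\to2,\ 1\to3,\ 2\to3,\ 3\to4,\ 3\to5,\ 4\to6;\qquad\text{negative: }\ 5\to7 .$$

Let $M$ consist of the following walks.

| Length | Walks | Sign of last edge | Sign of walk |
|---|---|---|---|
| 0 | $1$ | none | $+$ |
| 1 | $12,\ 13$ | $+$ | $+$ |
| 2 | $123,\ 134$ | $+$ | $+$ |
| 3 | $1235,\ 1346$ | $+$ | $+$ |
| 4 | $12357$ | $-$ | $-$ |

Every node is reached, and (M1) and (M2) hold. So does (M3), since $\mathcal G_1$ has no signed dilation. Thus $M$ is a spanning $\mathcal{LUG}^{\mathcal H}$ in five layers.

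For any realization and any $\delta$, put $s=\delta_3a_{31}+\delta_4a_{32}a_{21}$. By (1),

$$x_6=a_{64}a_{43}\,s,\qquad x_7=a_{75}a_{53}\,s .$$

The two coefficients have opposite signs, so $x_6x_7\le0$. Hence $\mathcal G_1$ is not SS herdable.

**Example 2 (the condition is not necessary).** Let $\mathcal G_2$ have six nodes and the edges

$$\text{positive: }\ 1\to2,\ 2\to3,\ 2\to4,\ 4\to6;\qquad\text{negative: }\ 1\to3,\ 3\to5 .$$

With weights $\pm1$ we have $AB=e_2-e_3$, $A^2B=e_3+e_4+e_5$ and $A^3B=e_6-e_5$. Therefore

$$B+AB+2A^2B+A^3B=(1,1,1,2,1,1)^\top ,$$

and $\mathcal G_2$ is SS herdable.

The only walk to node $4$ is $124$, and the only walk to node $6$ is $1246$. They have lengths $2$ and $3$, and both end in a positive edge. The only walks to node $5$ are $135$ and $1235$. They also have lengths $2$ and $3$, and both end in a negative edge. So every set of walks reaching all the nodes violates (M1).

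The two examples prove the following.

**Theorem 1.** *The existence of a spanning $\mathcal{LUG}^{\mathcal H}$ is neither sufficient nor necessary for SS herdability. Both failures occur for acyclic single-leader digraphs in which each node occurs in at most two layers.*

**Remark 1.** The refutation does not depend on the finer points of Definition 1. Example 1 satisfies all three conditions, has no signed dilation, and selects a connected subtree of $\mathcal G_s$. Example 2 uses only (M1). Thus weakening the definition cannot restore sufficiency, and strengthening it cannot restore necessity.

**Remark 2.** The sufficiency proof in [1] asserts that nodes matched in different layers have non-proportional rows of $\mathcal C(A)$ in some realization. Nodes $6$ and $7$ of $\mathcal G_1$ contradict this. The necessity proof selects positive contributions to (1). These control the signs of whole walks, but not the signs of last edges required by (M1).

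It remains to find out which parts of the criterion survive, and whether another criterion of the same kind can replace it.

## 4 Structural Sign Herdability in Arbitrary Networks

### 4.1 A sufficient condition and a necessary condition

A *unisigned spanning tree* is a spanning out-tree of $\mathcal G$, rooted at the leader, in which edges entering nodes of equal depth have equal sign. Depth is measured in the tree.

**Proposition 2.** *If $\mathcal G$ has a unisigned spanning tree, then it has a spanning $\mathcal{LUG}^{\mathcal H}$ and is SS herdable.*

*Proof.* The tree paths from the leader satisfy (M1)–(M3). Let $\delta_k$ be the common sign of those of length $k$, or $0$ if there are none. Give the tree edges magnitude $1$ and all other edges magnitude $\varepsilon$. At $\varepsilon=0$, formula (1) gives $x_i=1$ for every $i$. Hence $x\gg0$ for small $\varepsilon>0$. $\square$

The necessity half of the criterion becomes true once (M1) is removed.

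**Proposition 3.** *If $\mathcal G$ is SS herdable, then some set of walks reaching every node satisfies (M2) and (M3).*

*Proof.* Let $x\gg0$, and write $x=\delta_0B+Ay$ with $y=\sum_{k=1}^{n-1}\delta_kA^{k-1}B$. For each $i\ne1$, choose $j$ with $a_{ij}y_j>0$. This number is the sum of the terms of the walks with last edge $j\to i$. Select one such walk whose term is positive. For the leader, select the walk of length zero.

A selected walk of length $k\ge1$ has the sign of $\delta_k$, which gives (M2). A selected last edge leaving $j$ has the sign of $y_j$, which gives (M3). $\square$

### 4.2 A limit on graph-theoretic tests

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP and is generally believed to be larger.

**Theorem 2.** *Deciding SS herdability of a single-leader signed digraph is $\exists\mathbb R$-complete. This remains true for acyclic digraphs in which each node occurs in at most three layers.*

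Appendix A contains the proof.

A spanning $\mathcal{LUG}^{\mathcal H}$ can be thinned to one walk per node, and can then be checked in polynomial time. By Theorem 2, no certificate of polynomial size that is checkable in polynomial time characterizes SS herdability on all digraphs, unless $\mathrm{NP}=\exists\mathbb R$. We therefore correct the criterion in two other ways: by restricting the digraph, and by strengthening the notion of herdability.

## 5 Necessary and Sufficient Conditions

### 5.1 Graded digraphs

Call $\mathcal G$ *graded* if no node occurs in two different layers of $\mathcal G_s$. A node may still be reached by many walks of both signs, provided that they all have the same length. Out-trees are graded, and so is the digraph of [1, Example 1].

**Theorem 3.** *For a graded single-leader digraph $\mathcal G$, the following are equivalent.*

- *(a) $\mathcal G$ is SS herdable.*
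- *(b) $\mathcal G$ has a spanning $\mathcal{LUG}^{\mathcal H}$.*
- *(c) $\mathcal G$ has a unisigned spanning tree.*

*Proof.* By Proposition 2, (c) implies (a) and (b).

Under either (a) or (b), every node is the end of a walk. The sets $V_k$ of ends of walks of length $k$ therefore partition the nodes. To obtain (c), it suffices to choose, for each $k\ge1$ and each $i\in V_k$, an edge from $V_{k-1}$ to $i$ whose sign depends only on $k$.

Under (b), choose the last edge of a walk in $M$ ending at $i$, and apply (M1).

Under (a), let $x\gg0$. For $i\in V_k$ we have $x_i=\delta_k(A^kB)_i$, so $(A^kB)_i$ has the sign of $\delta_k$. Some summand of

$$(A^kB)_i=\sum_{j\in V_{k-1}}a_{ij}\,(A^{k-1}B)_j$$

has that sign too. Since $(A^{k-1}B)_j$ has the sign of $\delta_{k-1}$, the corresponding edge $j\to i$ has the sign of $\delta_{k-1}\delta_k$. Choose that edge. $\square$

By Theorem 1, one layer per node cannot be relaxed to two.

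### 5.2 Robust SS herdability of arbitrary digraphs

**Definition 2.** The digraph $\mathcal G$ is *robustly SS herdable* if, for every $\rho>1$, there are a realization $A$ and a vector $\delta$ with the following property: $\mathcal C(A')\delta\gg0$ whenever $A'$ is obtained from $A$ by multiplying each edge weight by its own factor in $[1/\rho,\rho]$.

Thus one vector $\delta$ must work throughout a prescribed tolerance on the weights. The design $(A,\delta)$ may depend on the tolerance.

Assign a real cost $c_e$ to each edge $e$ and a real cost $d_k$ to each length $k=0,\dots,n-1$. Put

$$\operatorname{cost}(W)=d_{|W|}+\sum_{e\in W}c_e ,$$

where edges are counted with multiplicity. A walk is *cheapest* if no walk with the same end has smaller cost.

**Theorem 4.** *A single-leader signed digraph, possibly with cycles, is robustly SS herdable if and only if every node is reachable from the leader and, for some costs, the set of all cheapest walks satisfies (M2).*

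Appendix B contains the proof.

Compared with Definition 1, the theorem keeps (M2) and replaces (M1) and (M3) by optimality for a common cost function. A unisigned spanning tree meets this condition: take $d=0$, with $c_e=0$ on the tree and $c_e=1$ elsewhere. By Theorem 3, the two notions of SS herdability therefore agree on graded digraphs.

**Example 3.** In $\mathcal G_2$, take $d_2=-1$ and all other costs zero. The cheapest walks are $1$, $12$, $123$, $124$, $135$ and $1246$. All are positive, so $\mathcal G_2$ is robustly SS herdable.

In general, robustness is a strictly stronger requirement.

**Example 4.** Take a positive path $w_0\to w_1\to\dots\to w_5$ with leader $w_0$. Add nodes $y_1,y_2,y_3,z_1,z_2$ and the edges

$$\begin{aligned}
&\text{positive: } w_1\to y_1,\ \ w_2\to z_1;\\
&\text{negative: } w_0\to y_1,\ \ w_2\to y_1,\ \ y_1\to y_2,\ \ y_2\to y_3,\ \ w_1\to z_1,\ \ z_1\to z_2 .
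\end{aligned}$$

Let $\alpha,\beta,\gamma$ be the absolute weights of the walks to $y_1$ of lengths $1,2,3$. Let $\mu,\nu$ be those of the walks to $z_1$ of lengths $2,3$. These five positive numbers can be chosen freely. By (1), $x\gg0$ holds exactly when $\delta_0,\dots,\delta_5>0$ and

$$\alpha\delta_1+\gamma\delta_3<\beta\delta_2,\qquad
\alpha\delta_2+\gamma\delta_4>\beta\delta_3,\qquad
\alpha\delta_3+\gamma\delta_5<\beta\delta_4,\tag{2}$$

$$\mu\delta_2<\nu\delta_3,\qquad \nu\delta_4<\mu\delta_3.\tag{3}$$

One solution is $(\alpha,\beta,\gamma,\mu,\nu)=(2,3,2,1,1)$ with $(\delta_0,\dots,\delta_5)=(1,1,5,6,5,1)$. So the digraph is SS herdable.

In any solution, (3) gives $\delta_2\delta_4<\delta_3^2$. Multiply the first inequality of (2) by $\delta_4$ and the third by $\delta_2$, and add them. This gives

$$\delta_3(\alpha\delta_2+\gamma\delta_4)<2\beta\delta_2\delta_4<2\beta\delta_3^2 .$$

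Doubling the weight of $w_1\to y_1$ doubles $\beta$ alone, and so violates the middle inequality of (2). Definition 2 therefore fails at $\rho=2$.

## 6 Digraphs with Multiple Leader Nodes

The LUG criterion is extended to several leaders in [1, Proposition 4] and to several independent inputs in [1, Theorem 3]. Both extensions fail in both directions. To see this, add to $\mathcal G_1$ or $\mathcal G_2$ an isolated node with positive input gain, fed by the existing input or by a new one. The new node is matched in the first layer, and the arguments of Examples 1 and 2 are unchanged.

Theorem 4 does extend. Let $B\in\mathbb R^{n\times m}$ have a prescribed sign pattern. Represent input $\ell$ by a new vertex $u_\ell$, with an edge $u_\ell\to i$ of weight $b_{i\ell}$ whenever $b_{i\ell}\neq0$. Costs and tolerances apply to these edges as well.

Walks now start at some $u_\ell$ and have between $1$ and $n$ edges. The *type* of a walk is the pair consisting of its initial vertex and its length. Types index the columns of the controllability matrix, the entries of $\delta$ and the costs $d$.

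**Proposition 4.** *With these conventions, the network is robustly SS herdable if and only if every node is reachable from an input and, for some costs, cheapest walks of equal type have equal sign.*

*Proof.* Formula (1) holds with type in place of length. Two walks that use every edge equally often share their input edge and their length, so they have the same type. The proof in Appendix B now applies with "length" replaced by "type". $\square$

## 7 Conclusion

The LUG criterion fails in both directions on general digraphs. For one leader it holds on graded digraphs, where it amounts to the existence of a unisigned spanning tree. On arbitrary digraphs, sign matching along cheapest walks characterizes the stronger property of robust SS herdability. We have not given a graph criterion for ordinary SS herdability on all digraphs. By Theorem 2, a polynomially checkable one would imply $\mathrm{NP}=\exists\mathbb R$.

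## Appendix A. Proof of Theorem 2

*Membership.* Use as unknowns the edge weights, the vector $\delta$, and vectors $\psi_0,\dots,\psi_{n-1}$. Impose the edge signs and the conditions

$$\psi_0=B,\qquad \psi_{k+1}=A\psi_k,\qquad \textstyle\sum_k\delta_k\psi_k\gg0 .$$

This is a quadratic system of polynomial size. It is solvable exactly when $\mathcal G$ is SS herdable.

*Hardness.* The *sign rank* of $S\in\{\pm1\}^{p\times q}$ is the least rank of a real matrix $X$ with $S_{ij}X_{ij}>0$ for all $i,j$. We use two known results.

- Deciding whether a simple pseudoline arrangement is stretchable is $\exists\mathbb R$-complete ([10,11]; see [12] for an exposition).
- Such an arrangement is stretchable if and only if the $\pm1$ matrix whose rows are the sign vectors of its two-dimensional cells has sign rank at most $3$ ([8, Lemma 2.4]; see also [9]).

That matrix is computable in polynomial time, so deciding whether a $\pm1$ matrix $S$ has sign rank at most $3$ is $\exists\mathbb R$-hard. Negating rows or columns preserves sign rank. We may thus assume that the first row and the first column of $S$ are positive.

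Construct a digraph from the following parts.

1. A positive path $w_0\to w_1\to\dots\to w_{3p}$, with leader $w_0$.
2. For $t=1,2,3$, a node $w'_t$ and a positive edge $w_{tp-1}\to w'_t$.
3. For each column $j$, a path $v_{1j}\to\dots\to v_{pj}$, in which $v_{i-1,j}\to v_{ij}$ has sign $S_{i-1,j}S_{ij}$.
4. For each $t$ and $j$, a positive edge $w_{tp}\to v_{1j}$ and a negative edge $w'_t\to v_{1j}$.

This digraph is acyclic and has $3p+4+pq$ nodes. The walks to $v_{ij}$ have lengths $tp+i$ for $t=1,2,3$. Every other node is the end of exactly one walk.

Let $\Gamma_{tj}$ be the sum of the weights of the two walks of length $tp+1$ to $v_{1j}$. The signs along the $j$th path telescope, so (1) gives

$$x_{v_{ij}}=\lambda_{ij}\,S_{ij}\sum_{t=1}^{3}\delta_{tp+i}\,\Gamma_{tj},\tag{4}$$

where $\lambda_{ij}>0$ is the absolute weight of the path from $v_{1j}$ to $v_{ij}$.

Suppose that $x\gg0$, and put $U_{it}=\delta_{tp+i}$. By (4), the matrix $U\Gamma$ has sign pattern $S$. Its rank is at most $3$.

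Conversely, let $X$ have sign pattern $S$ and rank at most $3$. Its column space is spanned by its first column, which is positive, and two further vectors. Adding a large multiple of the first column makes those two vectors positive as well. Hence $X=UY$, where $U$ is a $p\times3$ matrix with positive entries.

The indices $tp+i$ are distinct, so we may set $\delta_{tp+i}=U_{it}$. Set all other $\delta_k$ equal to $1$. Choose $K>\max|Y_{tj}|$. Give $w_{tp}\to v_{1j}$ the weight $K+Y_{tj}$, give $w'_t\to v_{1j}$ the weight $-K$, and give every other edge magnitude $1$.

Then $\Gamma=Y$, and (4) gives $x_{v_{ij}}=S_{ij}X_{ij}>0$. Also $x_{w_k}=\delta_k>0$ and $x_{w'_t}=\delta_{tp}>0$. Hence the digraph is SS herdable. $\square$

## Appendix B. Proof of Theorem 4

Let $N\ge2$ be an upper bound on the number of walks.

*Sufficiency.* Let $\sigma_k$ be the common sign of the cheapest walks of length $k$, or $+1$ if there are none. Let $m_i$ be the least cost of a walk to $i$. Choose $g>0$ such that, for every $i$, each walk to $i$ that is not cheapest costs at least $m_i+g$.

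Fix $\rho>1$. For $0<\varepsilon<1$, give edge $e$ the magnitude $\varepsilon^{c_e}$, and put $\delta_k=\sigma_k\varepsilon^{d_k}$. The term of a walk $W$ then has absolute value $\varepsilon^{\operatorname{cost}(W)}$, and it is positive if $W$ is cheapest. A perturbation as in Definition 2 multiplies each term by a factor in $[\rho^{-n},\rho^n]$. After any such perturbation, (1) gives

$$x_i\ \ge\ \varepsilon^{m_i}\left(\rho^{-n}-N\rho^{n}\varepsilon^{g}\right).$$

This is positive for all $i$ once $\varepsilon$ is small.

*Necessity.* Put $R=N^2\ln N$, and take $A$ and $\delta$ from Definition 2 with $\rho=\exp R$. Every node is reachable, by (1). The permitted perturbations form a compact set, so after a small change of $\delta$ we may assume that no $\delta_k$ is zero.

Multiply the weight $a_e$ of each edge by $\exp(-t_e)$, where the $t_e$ are independent and uniform on $[-R,R]$. Define

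$$c_e=t_e-\ln|a_e|,\qquad d_k=-\ln|\delta_k| .$$

In the perturbed realization we have $x\gg0$, and the term of $W$ has absolute value $\exp(-\operatorname{cost}(W))$.

Suppose two walks use some edge $e$ a different number of times. With the other variables fixed, their cost difference is an affine function of $t_e$ with nonzero integer slope. It therefore lies in $[-\ln N,\ln N]$ with probability at most $(\ln N)/R=N^{-2}$. There are fewer than $N^2$ such pairs. So we can fix $t$ for which each of these cost differences exceeds $\ln N$ in absolute value.

Let $W$ be a cheapest walk to $i$. A walk to $i$ with the same edge multiplicities as $W$ has the same term. The term of any other walk to $i$ is less than $1/N$ times that of $W$ in absolute value, and there are fewer than $N$ such walks. Hence $x_i$ has the sign of the term of $W$.

Since $x_i>0$, the walk $W$ has the sign of $\delta_{|W|}$. This sign depends only on the length of $W$, which is (M2). $\square$
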